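\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{as}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}_{\rho}}
\newcommand{\TX}{\mathcal{T}_{\bf x}}
\newcommand{\HR}{H_{\rho}}
\newcommand{\LR}{L^2_{\rho_X}}
\newcommand{\FR}{f_{\rho}}
\newcommand{\FH}{f_{H}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\zs}{\zeta_*}

\begin{document}
\title{The Possible Minimax Exponents for Non-Attainable\\ Least-Squares Regression over Hilbert Spaces}
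\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study for which input distributions the known rates of spectral algorithms are optimal, when the outputs have bounded conditional moments and the target may lie outside the hypothesis space. Given an input distribution with eigenvalues of order $i^{-1/\gamma}$, write the minimax risk under a source condition of order $\zeta$ as $n^{-2s(\zeta)/(2s(\zeta)+\gamma)+o(1)}$. The known rate corresponds to $s(\zeta)=\zeta$. We determine all functions $s$ that occur. They are exactly the non-decreasing functions with $\zeta\le s(\zeta)\le\max(\zeta,\zs)$, where $\zs$ is given explicitly by the metric entropy of the support or by an embedding exponent. If the entropy at scale $t$ is $O(t^{-2})$, the known rates are optimal for every input distribution in the whole range $2\zeta+\gamma>1$. For any larger entropy exponent, there are distributions on which every spectral algorithm is polynomially suboptimal in part of this range, and the set of $\zeta$ at which optimality holds can be a Cantor set together with a half-line.
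\end{abstract}

\section{Introduction}

Let $H$ be a separable Hilbert space and $\rho$ a probability measure on $H\times\mR$. We call its marginal $\rho_X$ on $H$ the \emph{design}. Throughout, the support $X$ of $\rho_X$ is a compact subset of the closed unit ball. Denote by $\|\cdot\|_\rho$ the norm of $\LR$, and by $\HR\subseteq\LR$ the space of functions $\la w,\cdot\ra_H$ with $w\in H$. From $n$ independent samples $(x_l,y_l)$ of $\rho$, one seeks an approximate solution of
\begin{equation}\label{eq:risk}
\inf_{f\in\HR}\int (f(x)-y)^2\,d\rho(x,y).
\end{equation}
The target $\FH$ is the orthogonal projection of the regression function $\FR(x)=\mE[y|x]$ onto the closure $\overline{\HR}$. The excess risk of $f\in\overline{\HR}$ equals $\|f-\FH\|_\rho^2$.

Lin, Rudi, Rosasco and Cevher \cite{LRRC} proved that spectral algorithms have excess risk $O(n^{-2\zeta/(2\zeta+\gamma)})$ whenever $2\zeta+\gamma>1$. Here $\zeta$ measures the regularity of $\FH$ and $\gamma$ the capacity of $\HR$. Their result reaches into the non-attainable case $\zeta<1/2$, whereas the lower bounds that it is compared with \cite{CDV,BM,RS} require $\zeta\ge1/2$. The obstacle to extending these lower bounds is that the moment condition of \cite{LRRC} forces $\FR$ to be bounded, while the usual test functions are not uniformly bounded when $\zeta<1/2$. For a general design, the available lower bounds therefore either give up boundedness \cite{FS,ZLL} or have a different exponent \cite{FS}. It has been unclear whether this gap is real, and how much can be gained on a given design.

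In this paper, we describe all the possibilities. The answer depends on how compact the support is, a quantity that plays no role in the upper bounds. We first prove a lower bound valid for every design. It shows that the rates of \cite{LRRC} are optimal above an explicit threshold $\zs$, for all the norms considered there. We then show that, below $\zs$, the minimax exponent can be \emph{any} monotone function of $\zeta$ that the upper and lower bounds allow. On the designs that we construct, spectral algorithms gain nothing, even if their filter is chosen with knowledge of the target.

The construction rests on the observation that boundedness is imposed at every atom of the design, however small its mass. Atoms that are almost never sampled can thus act as linear constraints on the target. We give each such atom a coordinate of its own, through which the target can escape the constraint. Escaping is almost free when $\zeta$ is below a prescribed value, and violates the source condition when $\zeta$ is above it.

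\section{Kernel Methods and Notations}\label{sec:not}

{\it Kernel Methods.} Regression with a continuous kernel $K$ on a compact set $\Xi\subset\mR^m$, normalized by $K(\xi,\xi)\le1$, is the case of \eqref{eq:risk} in which $H$ is the reproducing kernel Hilbert space and $x=K(\xi,\cdot)$. Let $N(t)$ be the least number of closed balls of radius $t$, centered in $X$, that cover $X$. If $K$ is H\"older continuous with exponent $\beta$, then $\|K(\xi,\cdot)-K(\xi',\cdot)\|_H^2\le C|\xi-\xi'|^\beta$. Hence $N(t)\le Ct^{-2m/\beta}$ for $t\le1$, whatever the distribution of $\xi$.

\medskip
{\it Notations and Auxiliary Operators.} Let $\IK w=\la w,\cdot\ra_H$, $\TK=\IK^*\IK$ and $\LK=\IK\IK^*$. We assume that $\TK$ has infinite rank. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots>0$ be its positive eigenvalues, with orthonormal eigenvectors $v_i$. The functions $\psi_i=\sigma_i^{-1/2}\la v_i,\cdot\ra_H$ form an orthonormal basis of $\overline{\HR}$, and $\LK\psi_i=\sigma_i\psi_i$. For $f\in\overline{\HR}$ and $a\ge0$, we write
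$$\|\LK^{-a}f\|_\rho^2=\sum_i\sigma_i^{-2a}\la f,\psi_i\ra_\rho^2 .$$
For $0\le a\le1/2$ and $w\in H$ orthogonal to $\ker\TK$, this gives
\begin{equation}\label{eq:iso}
\|\LK^{-a}\IK w\|_\rho^2=\la w,\TK^{1-2a}w\ra_H .
\end{equation}
On $\mR^d$, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$, $|\cdot|_\infty$ are the $\ell^1$ and $\ell^\infty$ norms. The positive constants $c,C$ may change from line to line. They never depend on $n$, on the indices $d,k$, or on the choice of $\rho$ within the class under consideration. The symbol $\asymp$ denotes equality up to such constants.

\section{Spectral Algorithms}

Let $\TX=\frac1n\sum_l\la\cdot,x_l\ra_Hx_l$. Every function $\GG:[0,1]\to[0,\infty[$ defines an estimator
\begin{equation}\label{eq:spec}
f_\GG=\IK\,\GG(\TX)\,\frac1n\sum_{l=1}^ny_lx_l .
\end{equation}
A spectral algorithm takes $\GG$ from a family of filter functions $\GG_\lambda$ that approximate $1/u$ for $u\gg\lambda$ \cite[Definition 3.1]{LRRC}. Ridge regression, spectral cut-off and gradient methods are of this form. Our negative results use only \eqref{eq:spec}.

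The benchmark is \cite[Corollary 4.5]{LRRC}. Under the assumptions of the next section with $\phi(u)=u^\zeta$, suppose that $2\zeta+\gamma>1$, $0\le a\le\zeta\wedge\frac12$, and that the filter has qualification at least $\zeta\vee1$. Then the choice $\lambda=n^{-1/(2\zeta+\gamma)}$ gives
\begin{equation}\label{eq:known}
\mE\|\LK^{-a}(f_{\GG_\lambda}-\FH)\|_\rho^2\le Cn^{-\frac{2(\zeta-a)}{2\zeta+\gamma}} .
\end{equation}

\section{Minimax Results}

We list the assumptions, state the results, and then compare them with earlier work.

\subsection{Assumptions}

The first two assumptions are those of \cite{LRRC}. Fix $M,Q,R>0$ and $B\ge0$, and put $b=M\wedge Q$.

\begin{as}\label{as:mom}
For all integers $l\ge2$, $\mE[|y|^l\,|\,x]\le\frac12l!\,M^{l-2}Q^2$ almost surely.
\end{as}

In particular, $\mE[y^2|x]\le Q^2$ and $|\FR|\le Q$ almost surely.

\begin{as}\label{as:src}
We have $\int(\FH-\FR)^2\,x\otimes x\,d\rho_X\preceq B^2\TK$, and $\FH=\phi(\LK)g_0$ for some $g_0$ with $\|g_0\|_\rho\le R$. Here $\phi$ is non-decreasing on $[0,1]$, positive on $]0,1]$, and $\phi(0)=0$.
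\end{as}

For a given design, let $\PP_\phi$ be the set of all $\rho$ with marginal $\rho_X$ that satisfy Assumptions \ref{as:mom} and \ref{as:src}. The minimax risk is
$$\MM_n(\phi,a)=\inf_{\hat f}\sup_{\rho\in\PP_\phi}\mE\|\LK^{-a}(\hat f-\FH)\|_\rho^2 .$$
The infimum is over all estimators with values in $\overline{\HR}$, and these may depend on the design. Fixing the design in this way is the convention of the lower bounds in \cite{CDV,BM,FS,ZLL}. When $\phi(u)=u^\zeta$, we write $\PP_\zeta$ and $\MM_n(\zeta,a)$, and we abbreviate $\MM_n(\zeta)=\MM_n(\zeta,0)$.

The third assumption is the two-sided form of the capacity condition. It implies the bound $\operatorname{tr}(\TK(\TK+\lambda)^{-1})\le C\lambda^{-\gamma}$ used in \cite{LRRC}.

\begin{as}\label{as:eig}
For some $\gamma\in\,]0,1[$, $\sigma_i\asymp i^{-1/\gamma}$.
\end{as}

Finally, we consider five conditions on the support, each with its own threshold $\zs\in\,]0,1/2]$. The bounds on $N(t)$ are required for $0<t\le1$.
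\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l|c}
 & Condition & $\zs$\\ \hline
(G1) & none beyond compactness & $\frac12$\\
(G2) & $\log N(t)\le Ct^{-q}$, where $q>0$ & $\frac12-\frac{\gamma}{q\vee2}$\\
(G3) & $N(t)\le Ct^{-D}$, where $D>\frac{2\gamma}{1-\gamma}$ & $\frac{1-\gamma}2-\frac\gamma D$\\
(G4) & $\sup_{x\in X}\sum_i\sigma_i^\alpha\psi_i(x)^2<\infty$, where $\gamma<\alpha<1$ & $\frac\alpha2$\\
(G5) & (G4), and $N(t)\le Ct^{-D}$ for some finite $D$ & $\frac{\alpha-\gamma}2$
\end{tabular}
\end{center}
Condition (G4) is the embedding property of \cite{FS}. By Section \ref{sec:not}, H\"older continuous kernels satisfy (G3) for some $D$, and hence (G2) for every $q$.

\subsection{Main Results}

The lower bound involves the size of a random combination of eigenfunctions in the uniform norm. With $\epsilon$ uniformly distributed on $\{\pm1\}^d$, define
\begin{equation}\label{eq:Lam}
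\Lambda_d=\min\ \frac1{\sqrt d}\,\mE\sup_{x\in X}\Big|\sum_{j=1}^d\epsilon_j\varphi_j(x)\Big| .
\end{equation}
The minimum is over all orthonormal systems $\varphi_1,\dots,\varphi_d$ in $\operatorname{span}\{\psi_{d+1},\dots,\psi_{3d}\}$. It is attained by compactness.

\begin{thm}\label{thm:low}
For every design, every $\phi$ as in Assumption \ref{as:src}, all $a\ge0$ and all $n,d\ge1$,
$$\MM_n(\phi,a)\ge\frac{\sigma_d^{-2a}}{256}\,\min\Big\{\frac{b^2d}{n},\ R^2\phi(\sigma_{3d})^2,\ \frac{b^2}{\Lambda_d^2}\Big\}.$$
\end{thm}

The first two terms are the usual variance and bias, and the third is the effect of boundedness. Estimating $\Lambda_d$ leads to the following consequences.

\begin{corollary}\label{cor:hol}
Let the design satisfy Assumption \ref{as:eig} and one of (G1)--(G5), and let $0\le a\le\zeta$, $\zeta>0$ and $n\ge2$.\\
1) If $\zeta>\zs$, then $\MM_n(\zeta,a)\asymp n^{-\frac{2(\zeta-a)}{2\zeta+\gamma}}$.\\
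2) If $\zeta\le\zs$, then $c\,n^{-\frac{2(\zs-a)}{2\zs+\gamma}}(\log n)^{-2}\le\MM_n(\zeta,a)\le Cn^{-\frac{2(\zeta-a)}{2\zeta+\gamma}}$.
\end{corollary}

Under (G2) with $q\le2$, the condition $\zeta>\zs$ reads $2\zeta+\gamma>1$. So \eqref{eq:known} is optimal for each such design, in exactly the range in which it was proved. The next corollary gives the same conclusion for the general source conditions of \cite[Corollary 4.3]{LRRC}.

\begin{corollary}\label{cor:gen}
Let the design satisfy Assumption \ref{as:eig} and (G2) with $q<2$. Let $\phi$ be continuous, with $\phi(u)u^{-\zeta}$ non-decreasing for some $\zeta$ such that $2\zeta+\gamma\ge1$. Define $\lambda_n$ by $(\phi(\lambda_n)/\phi(1))^2\lambda_n^\gamma=1/n$. Then, for $a\ge0$ and all large $n$,
$$\MM_n(\phi,a)\ge c\,\phi(\lambda_n)^2\lambda_n^{-2a}.$$
\end{corollary}

We now turn to what happens below the threshold.

\begin{definition}
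A design satisfying Assumption \ref{as:eig} has \emph{profile} $s:\,]0,\infty[\,\to\,]0,\infty[$ if, for every $\zeta>0$,
$$\MM_n(\zeta)=n^{-\frac{2s(\zeta)}{2s(\zeta)+\gamma}+o(1)}\qquad\text{as }n\to\infty .$$
\end{definition}

Thus targets of regularity $\zeta$ can be learned as fast as if they had regularity $s(\zeta)$. Our main result lists all profiles.

\begin{thm}\label{thm:main}
Fix $\gamma\in\,]0,1[$ and one of the conditions (G1)--(G5), with its threshold $\zs$.\\
1) A function $s$ is the profile of some design satisfying Assumption \ref{as:eig} and this condition if and only if $s$ is non-decreasing and
\begin{equation}\label{eq:prof}
\zeta\le s(\zeta)\le\zeta\vee\zs\qquad\text{for all }\zeta>0 .
\end{equation}
2) For every such $s$, the design can be chosen independently of $M,Q,R,B$, with $\HR$ dense in $\LR$, and so that for every $\zeta<1/2$ and all large $n$,
\begin{equation}\label{eq:speclow}
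\sup_{\rho\in\PP_\zeta}\mE\inf_{\GG\ge0}\|f_\GG-\FH\|_\rho^2\ge c\,n^{-\frac{2\zeta}{2\zeta+\gamma}} .
\end{equation}
\end{thm}

The infimum in \eqref{eq:speclow} is inside the expectation, so it covers every data-driven choice of the filter and of its parameter. Spectral algorithms are therefore polynomially suboptimal on this design wherever $s(\zeta)>\zeta$. Two choices of $s$ are of particular interest.

The choice $s(\zeta)=\zeta\vee\zs$ shows that none of the five thresholds can be lowered, and that the exponent of the lower bound in Corollary \ref{cor:hol} is sharp for $a=0$. Under (G2), the range $2\zeta+\gamma>1$ contains values $\zeta<\zs$ if and only if $q>2$. Under (G1), which is the setting of \cite{LRRC}, the minimax risk is $n^{-1/(1+\gamma)+o(1)}$ for \emph{all} $\zeta\le1/2$.

Next, let $F$ be any closed subset of $]0,\infty[$ containing $[\zs,\infty[$, and take $s(\zeta)=\min(F\cap[\zeta,\infty[)$. The minimax exponent is then $2\zeta/(2\zeta+\gamma)$ exactly when $\zeta\in F$. So, for a single design, optimality need not be governed by a threshold on $\zeta$. It can be lost and regained infinitely often as the target becomes smoother.

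The designs in Theorem \ref{thm:main} have atoms of very small mass. A polynomial gain also occurs in the following two classical settings, which have no atoms.
\begin{itemize}
\item[(a)] Functional regression with independent scores: $x=\sum_i\sqrt{\sigma_i}\,\epsilon_iv_i$, where the $\epsilon_i$ are independent uniform signs, $\sigma_i$ is proportional to $i^{-1/\gamma}$, and $\sum_i\sigma_i=1$. In this example we take $B=0$.
\item[(b)] The uniform distribution on $[0,1]$ with the continuous periodic kernel $K(\xi,\xi')$ proportional to $\sum_{j\ge0}\kappa_j\cos(2\pi j(\xi-\xi'))$, where $\kappa_{2^i}=i^{-1/\gamma}$ for $i\ge1$, and $\kappa_j=2^{-j}$ for all other $j$. Here $B$ is arbitrary.
\end{itemize}

\begin{prop}\label{prop:ex}
In both (a) and (b), Assumption \ref{as:eig} holds, and for $0<2\zeta<\gamma$ and $n\ge2$,
$$c\,n^{-1/2}\le\MM_n(\zeta)\le C\sqrt{(\log n)/n}.$$
Every estimator that is linear in $(y_1,\dots,y_n)$ has worst-case risk at least $c\,n^{-2\zeta/(2\zeta+\gamma)}$ over $\PP_\zeta$. This includes \eqref{eq:spec} whenever $\GG$ does not depend on the outputs.
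\end{prop}

For instance, $\gamma=0.9$ and $\zeta=0.1$ satisfy $2\zeta+\gamma>1$. The rate in \eqref{eq:known} is then $n^{-2/11}$, while the minimax rate is $n^{-1/2}$ up to a logarithm.

\subsection{Discussions}

We first compare with known lower bounds. Those of \cite{CDV,BM,RS} concern $\zeta\ge1/2$, and that of \cite{SHS} concerns $2\zeta\ge\alpha$. In both cases the source condition already implies boundedness. The closest result is due to Fischer and Steinwart \cite{FS}. For bounded regression functions and every design with the embedding property, they obtain the lower rate
$$n^{-2(\bar\zeta-a)/(2\bar\zeta+\gamma)},\qquad\bar\zeta=\zeta\vee\tfrac\alpha2,$$
and they leave the optimal rate for $2\zeta<\alpha$ open; see also \cite{PRB}. The lower bounds in Corollary \ref{cor:hol} under (G1) and (G4) are theirs, and they have no logarithmic loss in \cite{FS}. Theorem \ref{thm:main} shows that, for $a=0$, their exponent cannot be improved under their hypotheses, and that every exponent between it and $2\zeta/(2\zeta+\gamma)$ is also the true one for some design. To our knowledge, this and the lower bounds under (G2), (G3) and (G5) are new. Under (G5), our lower bound matches the upper bound of \cite{FS} in its full range $2\zeta+\gamma>\alpha$.

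If boundedness is dropped, the lower rate $n^{-2(\zeta-a)/(2\zeta+\gamma)}$ holds for all $\zeta$ \cite{FS,ZLL}. Zhang, Li and Lin \cite{ZLL} prove a matching upper bound on that larger class when $2\zeta+\gamma>\alpha$, which covers periodic translation-invariant kernels. Lower bounds for general source conditions in the non-attainable case are given in \cite{WW}. Theorem \ref{thm:main} and Example (b) show that, once Assumption \ref{as:mom} is imposed, such optimality statements no longer follow from the eigenvalues and the embedding property.

We next comment on the tools. The upper bound in Corollary \ref{cor:hol} is the classical one for series estimators with a known design. For bounded outputs and $a=0$, a rate of this form is reached without that knowledge in \cite{JCO}. Random signs were used to control uniform norms by Salem and Zygmund \cite{SZ}, and related volume arguments give entropy lower bounds in approximation theory \cite{Tem}. Proposition \ref{prop:ex} combines Sidon's theorem with the known gap between linear and non-linear estimation on $\ell^1$ balls \cite{DLM,DJ}.

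Finally, we note the limits of the results. Theorem \ref{thm:main} classifies exponents, not exact orders, and only for $a=0$. The estimators that achieve the faster rates use the structure of the support. The worst case over all designs is not improved, since $s(\zeta)=\zeta$ is itself a profile.

\section{Proofs}

We begin with three general lemmas and the construction of the designs. The main results are proved afterwards.

\subsection{Lemmas}

{\it Probabilistic Estimates}\\
For $f\in\overline{\HR}$ with $|f|\le b/2$, let $\rho_f$ be the measure with marginal $\rho_X$ under which $y\in\{\pm b\}$ and $\mE[y|x]=f(x)$. It satisfies Assumption \ref{as:mom}. It has $\FH=\FR=f$, so the first condition of Assumption \ref{as:src} holds for every $B$. Given $x$, the Kullback--Leibler divergence between two such measures is at most their $\chi^2$ divergence, which equals $(f(x)-f'(x))^2/(b^2-f'(x)^2)$. Pinsker's inequality then bounds the total variation distance between the laws of the samples:
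\begin{equation}\label{eq:tv}
\mathrm{TV}(\rho_f^n,\rho_{f'}^n)\le\sqrt n\,\|f-f'\|_\rho/b .
\end{equation}
The next lemma is Assouad's argument \cite[Section 2.7]{Tsy}, applied to a dense subset of the cube.

\begin{lemma}\label{lem:cube}
Let $\varphi_1,\dots,\varphi_d$ be orthonormal in $\LR$, let $0<h\le b/(8\sqrt n)$, and let $\Omega\subseteq\{\pm1\}^d$ have at least $\frac34\,2^d$ elements. For $\epsilon\in\Omega$, let $f_\epsilon\in\overline{\HR}$ satisfy $|f_\epsilon|\le b/2$ and $\la f_\epsilon,\varphi_j\ra_\rho=h\epsilon_j$ for all $j$. Suppose that $\|f_\epsilon-f_{\epsilon'}\|_\rho\le4h$ whenever $\epsilon,\epsilon'\in\Omega$ differ in one coordinate. Then every estimator satisfies
$$\max_{\epsilon\in\Omega}\ \mE_{\rho_{f_\epsilon}}\sum_{j=1}^d\la\hat f-f_\epsilon,\varphi_j\ra_\rho^2\ge\frac{dh^2}4 .$$
\end{lemma}

\begin{proof}
Fix $j$. The cube splits into $2^{d-1}$ pairs that differ only in coordinate $j$. At most $2^{d-2}$ points lie outside $\Omega$, so at least $2^{d-2}$ pairs lie in $\Omega$. For such a pair, \eqref{eq:tv} gives $\mathrm{TV}\le1/2$. Since $(t-h)^2+(t+h)^2\ge2h^2$ for all $t$, the two expectations of the $j$-th term add up to at least $2h^2(1-\mathrm{TV})\ge h^2$. Sum over these pairs and over $j$, and divide by $|\Omega|\le2^d$.
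\end{proof}

We also need the standard bound for a partitioning estimate; see \cite[Chapter 4]{GKKW}.

\begin{lemma}\label{lem:cell}
Let $A_1,\dots,A_m$ be disjoint sets of positive mass, called cells. On each cell, let $\hat f$ be the average of the outputs observed in it (zero if there are none), and let $\bar f$ be the mean of $\FR$. Set both functions to zero outside the cells. Under Assumption \ref{as:mom},
$$\mE\|\hat f-\FR\|_\rho^2\le2Q^2m/n+\|\bar f-\FR\|_\rho^2 .$$
\end{lemma}

\begin{proof}
By orthogonality, $\|\hat f-\FR\|_\rho^2=\|\hat f-\bar f\|_\rho^2+\|\bar f-\FR\|_\rho^2$. Given that $n_A$ inputs fall in a cell $A$, the expectation of $(\hat f-\bar f)^2$ on $A$ is at most $Q^2/(n_A\vee1)\le2Q^2/(n_A+1)$. As $n_A$ is binomial, $\mE[1/(n_A+1)]\le1/(n\rho_X(A))$. Multiply by $\rho_X(A)$ and sum over the cells.
\end{proof}

\noindent{\it Geometric Estimates}

\begin{lemma}\label{lem:geo}
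Under Assumption \ref{as:eig} and any one of (G1)--(G5), $\Lambda_d\le C\sigma_d^{-\zs}\log(2d)$. Under (G2) with $q<2$, moreover, $\Lambda_d^2\le C/(d\sigma_{3d})$.
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_{3d}$, so that $\sigma\asymp\sigma_d$ and $d\asymp\sigma^{-\gamma}$. For an orthonormal system as in \eqref{eq:Lam}, define the linear map $\Phi:H\to\mR^d$ by $\Phi x=(\varphi_j(x))_{j\le d}$. Bessel's inequality gives
\begin{equation}\label{eq:Phi}
|\Phi x|^2\le\sum_{d<i\le3d}\psi_i(x)^2\le\sigma^{-1}\|x\|_H^2 .
\end{equation}
Let $r=\sup_{x\in X}|\Phi x|$. By the Cauchy--Schwarz inequality, $\Lambda_d\le r$. By \eqref{eq:Phi}, $r\le\sigma^{-1/2}$ always, and $r\le C\sigma^{-\alpha/2}$ under (G4). This settles (G1) and (G4).

Suppose that $N(t)\le Ct^{-D}$. Replace each $x\in X$ by the nearest point of a net of radius $t_0=(\sigma/d)^{1/2}$. By \eqref{eq:Phi}, this changes $\la\epsilon,\Phi x\ra$ by at most $1$. The maximal inequality for finitely many sub-Gaussian variables gives
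\begin{equation}\label{eq:net}
\sqrt d\,\Lambda_d\le r\sqrt{2\log(2N(t_0))}+1\le Cr\sqrt{\log(2d)}+1 .
\end{equation}
With $r\le C\sigma^{-\alpha/2}$, this settles (G5). Under (G3), for $d$ large, there is a net of at most $d$ points and of radius $Cd^{-1/D}$. The functions in $\operatorname{span}\{\psi_{d+1},\dots,\psi_{3d}\}$ that vanish on this net form a space of dimension at least $d$. Choose the $\varphi_j$ in that space. Then \eqref{eq:Phi} gives $r\le C\sigma^{-1/2}d^{-1/D}$, and \eqref{eq:net} settles (G3). The finitely many small values of $d$ are absorbed in the constant.

For (G2), note that $\sigma^{1/2}\Phi$ is a contraction. Dudley's chaining bound (see \cite[Section 5.3]{Wai}) gives, for $0<t\le1$,
$$\sqrt{d\sigma}\,\Lambda_d\le C\Big(t\sqrt d+\int_t^1\sqrt{\log(2N(t'))}\,dt'\Big).$$
Take $t=d^{-1/(q\vee2)}$. The right-hand side is at most $C$ if $q<2$, at most $C\log(2d)$ if $q=2$, and at most $Cd^{1/2-1/q}$ if $q>2$.
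\end{proof}

\noindent{\it Construction of the Design}\\
Fix one of (G1)--(G5) and a non-decreasing function $s$ satisfying \eqref{eq:prof}. For $k\ge1$, put
$$d_k=2^k,\qquad\mu_k=d_k^{-1/\gamma},\qquad\pi_k=\frac1{4k^2},\qquad\chi_k=2^{-\sqrt k},\qquad\delta_k=\chi_k\mu_k^{1/2-\zs}.$$
Note that $\chi_k$ decays faster than any power of $k$ and more slowly than any power of $\mu_k$. Let $e_{k,1},\dots,e_{k,d_k}$ be the standard basis of $\mR^{d_k}$, and let $P_k$ be the orthogonal projection onto the vectors whose coordinates sum to zero.

We first choose a finite set $U_k$ in the range of $P_k$.
\begin{itemize}
\item Under (G1), (G4), or (G2) with $q>2$, let $U_k$ be $\delta_k$ times a $\frac12$-net of the unit sphere of this range, with $|U_k|\le5^{d_k}$. Put $\varrho_k=\delta_k$.
\item Under (G3), (G5), or (G2) with $q\le2$, let $U_k=\{\delta_k\sqrt{d_k}\,P_ke_{k,j}:j\le d_k\}$. Put $\varrho_k=\delta_k\sqrt{d_k}$.
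\end{itemize}
In both cases, for all $\omega\in\mR^{d_k}$,
\begin{equation}\label{eq:U}
\max_{u\in U_k}|\la u,\omega\ra|\ge\tfrac12\delta_k|P_k\omega|,\qquad\max_{u\in U_k}|u|_1\le2\delta_k\sqrt{d_k},\qquad\max_{u\in U_k}|u|\le\varrho_k .
\end{equation}
Inserting the values of $\zs$, we find
\begin{equation}\label{eq:rho}
\varrho_k=\begin{cases}
\chi_k&\text{under (G1), or (G2) with }q\le2,\\
\chi_kd_k^{-1/q}&\text{under (G2) with }q>2,\\
\chi_kd_k^{-1/D}&\text{under (G3)},\\
\chi_k\mu_k^{(1-\alpha)/2}&\text{under (G4) or (G5)}.
\end{cases}
\end{equation}

Let $t_1,t_2,\dots$ be distinct points that are dense in $]0,\zs[$ and include every discontinuity of $s$ in this interval. Choose $0<\nu_k\le1/k$ smaller than all distances between the points $0,t_1,\dots,t_k$.

The design is purely atomic. Its atoms come in blocks that lie in mutually orthogonal spaces $H_k$. For $k\ge1$, let $m_k=k|U_k|$ and $H_k=\mR^{d_k}\oplus\mR^{m_k}$. Block $k$ has two kinds of atoms.
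\begin{itemize}
\item The \emph{bulk atoms} are $x_{k,j}=\ell_ke_{k,j}$ for $j\le d_k$, where $\ell_k^2=\mu_kd_k/\pi_k$. Each has mass $\pi_k/d_k$.
\item There is one \emph{rare atom} $z$ of mass $p_k$ for each $i\le k$ and $u\in U_k$. We call $i$ its index. It is given by
$$z=\bar z+\eta_ze_z,\qquad\bar z=\mu_k^{\zs-s(t_i)}u,\qquad p_k\eta_z^2=p_k^{1/(2\tau_z)},\qquad\tau_z=t_i-\nu_k/2,$$
where the $e_z$ form an orthonormal basis of $\mR^{m_k}$.
\end{itemize}
Since $s(t_i)\le\zs$, we have $|\bar z|\le\varrho_k\le1$. Since $0<\tau_z<1/2$, we have $\eta_z\to0$ as $p_k\to0$. We can therefore fix $p_k\in\,]0,1[$ so small that
\begin{equation}\label{eq:p}
\eta_z\le\varrho_k\ \text{ for all rare atoms of block }k,\qquad m_kp_k^{\nu_k}\le\mu_k^2 .
\end{equation}
As $\nu_k\le1$ and $\nu_k\to0$, it follows that
\begin{equation}\label{eq:p2}
m_kp_k\le\mu_k^2,\qquad\sum_km_kp_k^\beta<\infty\quad\text{for every }\beta>0 .
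\end{equation}
The total mass so far is at most $\pi^2/24+1/3<1$. We put the remaining mass on a unit vector $x_0$ spanning a further space $H_0$, and we set $H=\bigoplus_{k\ge0}H_k$.

The blocks are finite and the norms of their atoms tend to zero. So the support consists of the atoms and the origin, and it is compact. Dividing all atoms by a constant places it in the unit ball. This changes only constants and, for each $\zeta$, the arbitrary radius $R$, so we ignore it in the computations.

The atoms of block $k$ form a basis of $H_k$. Hence every finitely supported function belongs to $\HR$, the space $\HR$ is dense in $\LR$, and $\FH=\FR$ for every $\rho$. Both $\TK$ and $\LK$ are block diagonal. We describe a function $f$ supported on block $k\ge1$ by a vector $\omega\in\mR^{d_k}$ and numbers $r_z$, defined by
\begin{equation}\label{eq:coord}
f(x_{k,j})=\ell_k\omega_j,\qquad f(z)=\la\bar z,\omega\ra+r_z .
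\end{equation}
Equivalently, $f=\IK w$ with $w=\omega+\sum_z(r_z/\eta_z)e_z$.

\medskip
\noindent{\it Operator Estimates}\\
We use the L\"owner--Heinz inequality \cite[Chapter V]{Bha}: if $0\preceq A\preceq A'$ and $0\le\beta\le1$, then $A^\beta\preceq(A')^\beta$.

\begin{lemma}\label{lem:norm}
Let $\Delta_k$ be the diagonal operator on $H_k$ that equals $\mu_k$ on $\mR^{d_k}$ and $p_k\eta_z^2$ on $e_z$. Then $\frac13\Delta_k\preceq\TK|_{H_k}\preceq3\Delta_k$. Consequently, for $0<\zeta<1/2$ and $f$ as in \eqref{eq:coord}, the quantity $\|\LK^{-\zeta}f\|_\rho^2$ is within a factor $3$ of
\begin{equation}\label{eq:norm}
\mu_k^{1-2\zeta}|\omega|^2+\sum_zp_k^{1-\zeta/\tau_z}r_z^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have
$$\la w,\TK w\ra_H=\mu_k|\omega|^2+p_k\sum_z(\la\bar z,\omega\ra+r_z)^2,\qquad\la w,\Delta_kw\ra_H=\mu_k|\omega|^2+p_k\sum_zr_z^2 .$$
By \eqref{eq:p2}, $p_k\sum_z\la\bar z,\omega\ra^2\le\mu_k|\omega|^2$. The inequality $(t+t')^2\le2t^2+2t'^2$ now shows that each of the two forms is at most three times the other. By \eqref{eq:iso} and the L\"owner--Heinz inequality, $\|\LK^{-\zeta}f\|_\rho^2$ is within a factor $3$ of $\la w,\Delta_k^{1-2\zeta}w\ra_H$. This equals \eqref{eq:norm}, because $(p_k\eta_z^2)^{1-2\zeta}\eta_z^{-2}=p_k^{1-\zeta/\tau_z}$.
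\end{proof}

The weight of $r_z^2$ in \eqref{eq:norm} is the price of escaping the constraint at $z$. It is at least $1$ if $\zeta\ge t_i$, and at most $p_k^{\nu_k}$ if $\zeta\le t_i-\nu_k$.

\begin{lemma}\label{lem:adm}
The design satisfies Assumption \ref{as:eig} and the chosen condition among (G1)--(G5).
\end{lemma}

\begin{proof}
{\it Eigenvalues.} For small $\lambda$, the number of diagonal entries $\mu_k\ge\lambda$ of the operators $\Delta_k$ is $\sum_{\mu_k\ge\lambda}d_k\asymp\lambda^{-\gamma}$. By \eqref{eq:p2}, the number of entries $p_k\eta_z^2\ge\lambda$ is at most $\sum_km_k(p_k/\lambda)^\gamma\le C\lambda^{-\gamma}$. Lemma \ref{lem:norm} and the min-max principle give Assumption \ref{as:eig}.

{\it Covering numbers.} The origin together with the atoms of norm greater than $t$ is a net of radius $t$. Rare atoms of block $k$ have norm at most $2\varrho_k$, and bulk atoms have norm $\ell_k=2k\,d_k^{-(1-\gamma)/(2\gamma)}$. We use \eqref{eq:rho} in each case.

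Under (G2) with $q>2$, the number of bulk atoms in the net is at most a power of $C/t$. Rare atoms occur only in blocks with $d_k\le(2/t)^q$, and such a block has at most $k5^{d_k}$ of them. Hence $\log N(t)\le Ct^{-q}$.

Under (G2) with $q\le2$, block $k$ has $(k+1)d_k$ atoms, all of norm at most $C\chi_k$. Only blocks with $k\le\log_2^2(C/t)$ contribute, so $\log N(t)\le C\log^2(C/t)\le Ct^{-q}$.

Under (G3), block $k$ again has $(k+1)d_k$ atoms. All have norm at most $C\chi_kd_k^{-1/D}$, because $1/D<(1-\gamma)/(2\gamma)$. If $k$ is the last block that contributes, then
$$N(t)\le C(k+1)d_k\le C(k+1)\chi_k^Dt^{-D}\le Ct^{-D}.$$
The same argument applies under (G5), with $D=2\gamma/(1-\alpha)$.

{\it Embedding.} Assume (G4) or (G5). For an atom $x\in H_k$, Lemma \ref{lem:norm}, the L\"owner--Heinz inequality and inversion give
$$\sum_i\sigma_i^\alpha\psi_i(x)^2=\la x,\TK^{\alpha-1}x\ra_H\le3\la x,\Delta_k^{\alpha-1}x\ra_H .$$
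For a bulk atom, the last inner product is $4k^2\mu_k^{\alpha-\gamma}$, which is bounded. For a rare atom, it is at most $\varrho_k^2\mu_k^{\alpha-1}+p_k^{\alpha/(2\tau_z)-1}\le2$, by \eqref{eq:rho} and $\tau_z<\zs\le\alpha/2$. The sum is also finite at $x_0$ and vanishes at the origin.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take a system that attains \eqref{eq:Lam}, and let $f_\epsilon=h\sum_j\epsilon_j\varphi_j$ with
$$h=\min\Big\{\frac b{8\sqrt n},\ \frac{R\,\phi(\sigma_{3d})}{\sqrt d},\ \frac b{8\sqrt d\,\Lambda_d}\Big\}.$$
Let $\Omega$ be the set of $\epsilon$ such that $\sup_X|f_\epsilon|\le4h\sqrt d\,\Lambda_d$. By Markov's inequality, it contains at least three quarters of the cube. For $\epsilon\in\Omega$, we have $|f_\epsilon|\le b/2$ and $\|\phi(\LK)^{-1}f_\epsilon\|_\rho\le h\sqrt d/\phi(\sigma_{3d})\le R$. Thus $\rho_{f_\epsilon}\in\PP_\phi$. Sign vectors that differ in one coordinate give functions at distance $2h$. Finally, every $f\in\overline{\HR}$ satisfies
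$$\|\LK^{-a}f\|_\rho^2\ge\sigma_d^{-2a}\sum_{d<i\le3d}\la f,\psi_i\ra_\rho^2\ge\sigma_d^{-2a}\sum_j\la f,\varphi_j\ra_\rho^2 .$$
Lemma \ref{lem:cube} gives $\MM_n(\phi,a)\ge\sigma_d^{-2a}dh^2/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hol}]
For the upper bound, let $\tilde\theta_i=\frac1n\sum_ly_l\psi_i(x_l)$. Its mean is $\la\FR,\psi_i\ra_\rho=\la\FH,\psi_i\ra_\rho$, and its variance is at most $Q^2/n$. The estimator $\sum_{i\le d}\tilde\theta_i\psi_i$ therefore has risk at most $Q^2d\sigma_d^{-2a}/n+R^2\sigma_d^{2(\zeta-a)}$. Take $d=\lceil n^{\gamma/(2\zeta+\gamma)}\rceil$.

For the lower bounds, put $\bar\zeta=\zeta\vee\zs$, $\lambda=n^{-1/(2\bar\zeta+\gamma)}$ and $d=\lceil\lambda^{-\gamma}\rceil$. Theorem \ref{thm:low} and Lemma \ref{lem:geo} give
$$\MM_n(\zeta,a)\ge c\,\lambda^{-2a}\min\big\{\lambda^{2\bar\zeta},\ \lambda^{2\zeta},\ \lambda^{2\zs}(\log n)^{-2}\big\}.$$
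The minimum is of order $\lambda^{2\zeta}$ if $\zeta>\zs$, and of order $\lambda^{2\zs}(\log n)^{-2}$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
Write $\lambda=\lambda_n$, which tends to zero. Since $\phi(\lambda)\le\phi(1)\lambda^\zeta$, we have $1/n\le\lambda^{2\zeta+\gamma}\le\lambda$. Let $d$ be the largest integer with $\sigma_{3d}\ge\lambda$. Then $d\asymp\lambda^{-\gamma}$ and $\sigma_d\asymp\lambda$, so that $d/n\asymp\phi(\lambda)^2$. Also $\phi(\sigma_{3d})\ge\phi(\lambda)$, and Lemma \ref{lem:geo} gives $\Lambda_d^{-2}\ge cd\lambda\ge cd/n$. Apply Theorem \ref{thm:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\|\LK\|\le1$, the classes $\PP_\zeta$ decrease with $\zeta$, so every profile is non-decreasing. It satisfies \eqref{eq:prof} by Corollary \ref{cor:hol}.

Conversely, given $s$, take the design constructed above. By Lemma \ref{lem:adm} and Corollary \ref{cor:hol}, its minimax risk has the required exponent for $\zeta\ge\zs$, where $s(\zeta)=\zeta$. In the next two steps, we fix $\zeta<\zs$.

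\medskip\noindent{\bf Bounding $\MM_n(\zeta)$ from above.}
Let $0<s'<s(\zeta)$. There is an $i$ with $t_i\le\zeta$ and $s(t_i)>s'$. Indeed, either $\zeta$ is one of the points $t_i$, or $s$ is continuous at $\zeta$ and these points approach $\zeta$ from the left.

Let $\rho\in\PP_\zeta$, and let $\omega^{(k)}$ and $r_z$ be the coordinates \eqref{eq:coord} of $\FR$ on block $k$. Let $k\ge i$, and let $z$ be a rare atom of block $k$ with index $i$. Then $\tau_z<\zeta$, so Lemma \ref{lem:norm} gives $r_z^2\le3R^2$. As $z$ has positive mass, $|\FR(z)|\le Q$. Therefore $|\la\bar z,\omega^{(k)}\ra|\le Q+2R$. This holds for every $u\in U_k$, and \eqref{eq:U} yields
$$\tfrac12\chi_k\mu_k^{1/2-s(t_i)}\,|P_k\omega^{(k)}|\le Q+2R .$$
Since $s(t_i)>s'$, we obtain
\begin{equation}\label{eq:osc}
\mu_k|P_k\omega^{(k)}|^2\le C\mu_k^{2s'} .
\end{equation}
The left-hand side is the integral, over the bulk atoms of block $k$, of the squared deviation of $\FR$ from its mean on these atoms. It is always at most $Q^2$, so \eqref{eq:osc} extends to $k<i$.

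Put $\beta=\gamma/(2s'+\gamma)$. Choose integers $k_1\le k_2\le C\log(2n)$ with $d_{k_1}\asymp n^\beta$ and $\mu_{k_2}^{2\zeta}\le1/n$. We apply Lemma \ref{lem:cell} with the following cells:
\begin{itemize}
\item the point $x_0$, and each single bulk atom of the blocks $k\le k_1$;
\item for each $k_1<k\le k_2$, the set of all bulk atoms of block $k$;
\item each single rare atom of the blocks with $p_k\ge1/n$.
\end{itemize}
The resulting estimator is finitely supported, so it lies in $\HR$. By \eqref{eq:p2}, the number of cells is at most
$$2d_{k_1}+k_2+n^\beta\sum_km_kp_k^\beta\le Cn^\beta .$$
By \eqref{eq:osc} and Lemma \ref{lem:norm},
\begin{align*}
\|\bar f-\FR\|_\rho^2&\le\sum_{k>k_1}\mu_k|P_k\omega^{(k)}|^2+\sum_{k>k_2}\mu_k|\omega^{(k)}|^2+Q^2\sum_{k:\,p_k<1/n}m_kp_k\\
&\le C\mu_{k_1}^{2s'}+3R^2\mu_{k_2}^{2\zeta}+Q^2n^{\beta-1}\sum_km_kp_k^\beta\ \le\ Cn^{\beta-1}.
\end{align*}
Hence $\MM_n(\zeta)\le Cn^{-2s'/(2s'+\gamma)}$.

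\medskip\noindent{\bf Bounding $\MM_n(\zeta)$ from below.}
Let $s'>s(\zeta)$. Call a rare atom of block $k$ \emph{free} if its index $i$ satisfies $t_i\ge\zeta+\nu_k$. We claim that, for all large $k$, the index of every non-free rare atom satisfies $s(t_i)\le s'$. If $\zeta=t_j$ for some $j$ and $k\ge j$, then $t_i<\zeta+\nu_k$ forces $t_i\le\zeta$, by the choice of $\nu_k$. Otherwise $s$ is continuous at $\zeta$, and $s(t_i)\le s(\zeta+1/k)\le s'$ for large $k$. This proves the claim.

Let $k$ be the least integer such that $h=\mu_k^{s'}d_k^{-1/2}\le b/(8\sqrt n)$. Then $\mu_k\asymp n^{-1/(2s'+\gamma)}$, and $k\to\infty$ with $n$. For $\epsilon\in\{\pm1\}^{d_k}$, define $f_\epsilon$, supported on block $k$, by \eqref{eq:coord} with
$$\omega=h\mu_k^{-1/2}\epsilon,\qquad r_z=\begin{cases}-\la\bar z,\omega\ra&\text{if }z\text{ is free},\\0&\text{otherwise}.\end{cases}$$
On bulk atoms, $|f_\epsilon|=2k\mu_k^{s'}$. On free atoms, $f_\epsilon=0$. On the remaining rare atoms, \eqref{eq:U} and the claim give
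$$|f_\epsilon(z)|\le|\bar z|_1\,h\mu_k^{-1/2}\le2\chi_k\mu_k^{s'-s(t_i)}\le2\chi_k .$$
Thus $|f_\epsilon|\le b/2$ for large $n$. For a free atom, $1-\zeta/\tau_z\ge2(\tau_z-\zeta)\ge\nu_k$ and $r_z^2\le|\omega|^2$. Lemma \ref{lem:norm} and \eqref{eq:p} then give
$$\|\LK^{-\zeta}f_\epsilon\|_\rho^2\le3\big(\mu_k^{1-2\zeta}+m_kp_k^{\nu_k}\big)|\omega|^2\le6\mu_k^{1-2\zeta}|\omega|^2=6\mu_k^{2(s'-\zeta)} .$$
This tends to zero, because $s'>\zeta$. So $\rho_{f_\epsilon}\in\PP_\zeta$ for large $n$.

Let $\varphi_j$ be $(d_k/\pi_k)^{1/2}$ times the indicator of $x_{k,j}$. These functions are orthonormal, and $\la f_\epsilon,\varphi_j\ra_\rho=h\epsilon_j$. If $\epsilon$ and $\epsilon'$ differ in one coordinate, then
$$\|f_\epsilon-f_{\epsilon'}\|_\rho^2\le(\mu_k+m_kp_k)|\omega-\omega'|^2\le8h^2 .$$
Lemma \ref{lem:cube}, with $\Omega$ the whole cube, yields $\MM_n(\zeta)\ge\mu_k^{2s'}/4\ge c\,n^{-2s'/(2s'+\gamma)}$.

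Letting $s'\to s(\zeta)$ in both bounds proves Part 1).

\medskip\noindent{\bf Bounding the risk of spectral algorithms.}
Let $\zeta<1/2$, and let $k$ be the least integer with $nR^2\mu_k^{2\zeta+\gamma}\le b^2/16$. Then $n\asymp\mu_k^{-2\zeta-\gamma}$. Let $f$ equal $h=R\mu_k^\zeta/\sqrt{3\pi_k}$ on the bulk atoms of block $k$, and zero on all other atoms. Its vector $\omega$ has equal coordinates, so it is orthogonal to every $\bar z$, and all $r_z$ vanish. Lemma \ref{lem:norm} gives $\|\LK^{-\zeta}f\|_\rho^2\le3\mu_k^{-2\zeta}\pi_kh^2=R^2$. As $h\to0$, we have $\rho_f\in\PP_\zeta$ for large $n$.

Let $Y_j$ be the sum of the outputs observed at $x_{k,j}$. Let $f'$ be obtained from $f$ by setting its value at $x_{k,j}$ to zero. Under $\rho_{f'}$, the variable $Y_j$ is symmetric. Moreover, $\|f-f'\|_\rho^2=R^2\mu_k^{2\zeta+\gamma}/3$, so the distance in \eqref{eq:tv} is at most $1/4$. Hence $Y_j\le0$ with probability at least $1/4$ under $\rho_f$.

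Let $E$ be the event that no rare atom of block $k$ is sampled. By \eqref{eq:p2}, its complement has probability at most $nm_kp_k\le C\mu_k^{2-2\zeta-\gamma}\to0$. On $E$, each $e_{k,j}$ is an eigenvector of $\TX$, say with eigenvalue $\hat\sigma_j$. Therefore
$$f_\GG(x_{k,j})=\GG(\hat\sigma_j)\,\ell_k^2\,Y_j/n .$$
For every $\GG\ge0$, this is non-positive when $Y_j\le0$, and the error at $x_{k,j}$ is then at least $h$. It follows that, for large $n$,
$$\mE\inf_{\GG\ge0}\|f_\GG-f\|_\rho^2\ge\frac{\pi_kh^2}{d_k}\sum_{j\le d_k}\Pr(E\cap\{Y_j\le0\})\ge\frac{\pi_kh^2}5=\frac{R^2\mu_k^{2\zeta}}{15}.$$
This proves \eqref{eq:speclow}. The other claims of Part 2) hold by construction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
In (a), the eigenfunctions are the signs $\epsilon_i$. In (b), they are the real trigonometric system, and frequency $j\ge1$ has two eigenvalues proportional to $\kappa_j$. In both cases, Assumption \ref{as:eig} holds and $|\psi_i|\le\sqrt2$. Also $\FH=\FR$: in (a) because $B=0$ and $\|x\|_H=1$, and in (b) because $\HR$ is dense.

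Write $\FR=\sum_i\theta_i\psi_i$. We claim that $\sum_i|\theta_i|\le C_1$ on $\PP_\zeta$, for some constant $C_1$. In (a), conditioning on the first $m$ signs gives $\sum_{i\le m}|\theta_i|\le Q$ for every $m$. In (b), consider first the frequencies outside $\{2,4,8,\dots\}$. By the source condition and the Cauchy--Schwarz inequality, their coefficients have $\ell^1$ norm at most $CR(\sum_j2^{-2\zeta j})^{1/2}$. The remaining lacunary part of $\FR$ is thus bounded by a constant. Sidon's theorem \cite[Chapter V]{Kat} states that the $\ell^1$ norm of the coefficients of such a series is at most an absolute constant times its $L^\infty$ norm. This proves the claim.

Let $m=\lceil n^{\gamma/(4\zeta)}\rceil$ and $\theta=(\theta_i)_{i\le m}$. Let $\tilde\theta=(\tilde\theta_i)_{i\le m}$ be as in the proof of Corollary \ref{cor:hol}, and let $\hat\theta$ be its Euclidean projection onto the $\ell^1$ ball of radius $C_1$. Then
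$$|\hat\theta-\theta|^2\le\la\tilde\theta-\theta,\hat\theta-\theta\ra\le2C_1|\tilde\theta-\theta|_\infty .$$
The variables $y\psi_i(x)$ satisfy Bernstein's moment condition, so $\mE|\tilde\theta-\theta|_\infty\le C\sqrt{(\log n)/n}$ \cite[Theorem 2.10 and Corollary 2.6]{BLM}. The omitted coefficients contribute at most $R^2\sigma_m^{2\zeta}\le Cn^{-1/2}$. This proves the upper bound. The lower bound follows from Theorem \ref{thm:low} with $d=\lceil\sqrt n\,\rceil$, since $\Lambda_d\le\sqrt{2d}$ and $2\zeta<\gamma$.

Finally, let $\hat f=\sum_ly_lg_l$, where the functions $g_l$ depend only on the inputs. Take $d=\lceil n^{\gamma/(2\zeta+\gamma)}\rceil$ and $h=\min\{R\sigma_d^\zeta,\,b/(2\sqrt2)\}$. For $j\le d$, the measure $\rho_{h\psi_j}$ lies in $\PP_\zeta$, and its conditional variance is at least $3b^2/4$. Define $A\in\mR^{d\times n}$ and $Z\in\mR^{n\times d}$ by $A_{il}=\la g_l,\psi_i\ra_\rho$ and $Z_{lj}=\psi_j(x_l)$. Given the inputs, the risk averaged over $j$ is at least
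$$\frac{h^2}d\|AZ-I\|_{HS}^2+\frac{3b^2}4\|A\|_{HS}^2 .$$
If $\operatorname{tr}(AZ)\le d/2$, the first term is at least $h^2/4$. Otherwise $\|Z\|_{HS}^2\le2nd$ gives $\|A\|_{HS}^2\ge d/(8n)$. In either case, the sum is at least $c\,n^{-2\zeta/(2\zeta+\gamma)}$.
\end{proof}

\appendix
\section{List of Notations}
{\small
\begin{center}
\begin{tabular}{c|l}
\hline
Notation & Meaning\\ \hline
$\rho_X$, $X$, $N(t)$ & the design, its support, and the covering numbers of $X$\\
$\sigma_i$, $\psi_i$ & the positive eigenvalues of $\LK$ and their eigenfunctions\\
$b$, $\rho_f$ & $M\wedge Q$, and the measure with outputs $\pm b$ and regression function $f$\\
$\PP_\zeta$, $\MM_n(\zeta)$ & the class of measures of regularity $\zeta$, and its minimax risk\\
$\Lambda_d$ & the average uniform norm in \eqref{eq:Lam}\\
$s$, $\zs$ & the profile, and the threshold of (G1)--(G5)\\
$d_k$, $\pi_k$, $\mu_k$ & the number, total mass and eigenvalue scale of the bulk atoms of block $k$\\
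$m_k$, $p_k$ & the number and individual mass of the rare atoms of block $k$\\
$\bar z$, $\eta_z$, $\tau_z$ & the constraint vector, private length and switching point of a rare atom\\
\hline
\end{tabular}
\end{center}}

\end{document}
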